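# Cross-validating best subset selection: the collapse of leave-one-out and the optimal number of folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which numbers of folds allow $K$-fold cross-validation to evaluate best subset selection, including Mallows' $C_p$. The setting is a sparse Gaussian linear model with $\sqrt{n\log n}\ll p\leqslant(1-\kappa)n_t$, where $n_t$ is the training sample size. With probability bounded away from zero, leave-one-out cross-validation that repeats the search in every round gives essentially the same answer as the invalid version that searches only once. Its error therefore has exact order $p/n$, and it is inconsistent when $p$ is proportional to $n$. For $p=o(n)$, cross-validation estimates the population error to within $o(p/n)$ if and only if $K\to\infty$ and $n/K\to\infty$. The failure carries over to tuning: choosing the penalty by leave-one-out can give an inconsistent estimator where ten-fold cross-validation recovers the true model. The main tool is a rigidity theorem for the nearly optimal subsets.

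## 1 Introduction

A user of cross-validation must choose the number of folds $K$. The usual advice is that a small $K$ causes bias, a large $K$ causes variance, and the best choice lies in between. Xu, Hong and Fisher (2016) make this trade-off a central part of their framework of **generalization error minimization** (GEM). They propose an optimal $K$ and seek a common theory for $\mathcal L_\gamma$-penalized regression for all $\gamma\geqslant0$. Their argument compares upper bounds, however, so it cannot show that a large $K$ does harm.

In this paper we prove that it does for $\gamma=0$, the case of best subset selection and the information criteria. The harm is of the same order as the overfitting that cross-validation is meant to detect.

### 1.1 Approaches to the choice of $K$

The usual advice comes from the simulations of Breiman and Spector (1992) and Kohavi (1995). Breiman (1996) attributes the poor performance of leave-one-out for subset selection to instability.

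Theory for smooth estimators points the other way (Burman, 1989; O'Connell and Speiser, 2026). When $p$ is proportional to $n$, leave-one-out is consistent for large classes of convex penalties (Rahnama Rad et al., 2020; Zou et al., 2024). For smooth, strongly convex problems, Zou et al. (2026) obtain a mean squared error of order $K^{-2}+n^{-1}$ up to logarithms, so nothing is lost at $K=n$.

Negative results are known for specially constructed rules (Kearns and Ron, 1999). For the majority classifier, Nachum et al. (2026) find a mean squared error of order $\sqrt K/n$. For quantile regression, Pintelas (2026) proves that the limiting variance grows with $K$ and conjectures a leave-one-out error of order $n^{-1/3}$. These errors still vanish. For nonconvex penalties, Obuchi and Sakata (2019) use the non-rigorous replica method to link multiple solutions to the breakdown of an approximate cross-validation formula. Shao (1993) shows that leave-one-out over-selects when $p$ is fixed, but the resulting loss is only $O(1/n)$.

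### 1.2 Major results and contribution

Selecting variables on the whole sample and cross-validating only the coefficients is a well-known mistake (Ambroise and McLachlan, 2002). It ignores the cost of the search, which Tibshirani (2015) calls the search degrees of freedom.

The **first contribution** is to show that correctly performed leave-one-out reproduces this mistake with probability bounded away from zero (Theorem 1). Its error has exact order $p/n$ throughout the range $\sqrt{n\log n}\ll p\leqslant(1-\kappa)n_t$.

The **second contribution** is a necessary and sufficient condition on $K$ (Theorem 2 and Corollary 1). For $p=o(n)$, both the number of folds and the size of each fold must diverge.

The **third contribution** is to show that GEM itself fails under leave-one-out, even when one of the candidate penalties recovers the true model (Corollary 2).

The proofs use the cavity idea of removing a few variables and reinserting them (Mézard et al., 1987). They are motivated by stability arguments and avalanche predictions for spin glasses (Palmer and Pond, 1979; Le Doussal et al., 2010), but rely on no result from that literature. Perturbing the data to bound fluctuations from below is in the spirit of Chatterjee (2019).

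Section 2 sets up the model and studies the nearly optimal subsets. Section 3 gives the main results and Section 4 concludes. All proofs are in Appendix A.

## 2 Generalization error and the nearly optimal subsets

### 2.1 Best subset selection and cross-validation

Consider $Y=X\beta+u$ with $X\in\mathbb R^{n\times p}$. Let $S$ be the support of $\beta$ and $s_0=|S|$. Throughout,
$$\delta=p/n,\qquad N=p^2/n .$$

**Definition 1** (Estimator, population error and cross-validated errors).

1. The **best subset estimator** $b_\lambda$ minimizes $\|Y-Xb\|^2+\lambda\sigma^2\|b\|_0$. Its support is $\hat A$. Mallows' $C_p$ corresponds to $\lambda=2$.
2. The **population error** of $b$ is $\mathcal R(b)=\sigma^2+\|b-\beta\|^2$.
3. The sample is split, independently of the data, into $K\geqslant 2$ folds $I_1,\dots,I_K$ of size $n_s=n/K$. Put $n_t=n-n_s$, and let $b^q$ be the best subset estimator computed without fold $q$. The **cross-validated empirical generalization error** and the average population error of the $K$ fits are
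$$CV_K=\frac1n\sum_{q}\|(Y-Xb^q)_{I_q}\|^2,\qquad \bar{\mathcal R}_K=\frac1K\sum_q\mathcal R(b^q).$$
4. The **frozen** error $CV_K^{\rm fix}$ is defined like $CV_K$, with $b^q$ replaced by least squares on the variables $\hat A$, fitted without fold $q$.

**Assumptions.** The constants $\kappa\in(0,1)$ and $\lambda>1$ are fixed. The quantities $p$, $K$ and $\beta$ may depend on $n$.

- **A1.** The entries of $X$ and $u/\sigma$ are independent $N(0,1)$ variables.
- **A2.** $p\leqslant(1-\kappa)n_t$ and $N/\log n\to\infty$.
- **A3.** $s_0\leqslant(1-\kappa)p$, and either $\beta=0$ or $\min_{j\in S}|\beta_j|\big/\big(\sigma\sqrt{\log n/n}\big)\to\infty$.

This is a favorable setting for cross-validation. The model is correct, the tails are light, the regressors are independent and every relevant variable is detectable.

The positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and $\lambda$, and on $n_s$ when $n_s$ is held fixed. A probability is **overwhelming** if it is $1-O(n^{-100})$. All statements are for sufficiently large $n$. The optimal subsets are almost surely unique.

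### 2.2 Adding and deleting variables

**Lemma 1** (Reduction). *Under A1–A3, $\hat A\supseteq S$ with overwhelming probability. This remains true for $\lambda=O(\log n)$.*

We may therefore restrict the search to supersets of $S$, in the full sample and in every training set. The estimation errors then do not depend on $\beta$. In this **reduced model** we take $\sigma=1$ and $\beta=0$, write $y=u$, and minimize
$$F(A)=\|r_A\|^2+\lambda|A\setminus S|\qquad\text{over }A\supseteq S .$$
Here $P_A$ is the projection onto the columns $X_A$, $r_A=(I-P_A)y$, and $b_A$ is the least squares coefficient vector. We write $P_X$ for the projection onto all columns, $r=r_{\hat A}$, and $J=S^c$. The rest of this section concerns the reduced model.

Let $\mathcal G$ be the event that the singular values of $(y,X)$ lie in $[c\sqrt n,C\sqrt n]$, that $\|P_Xy\|^2\leqslant2p$, and that
$$\Big|\operatorname{tr}(X_A^TX_A)^{-1}-\frac{|A|}{n-|A|}\Big|\leqslant Cn^{-1/2}\quad\text{for all }A. \tag{1}$$
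Its probability is overwhelming (Appendix A).

**Definition 2** (Flips). Fix a reference set $A\supseteq S$ and let $d=n-|A|$.

1. For $j\in A$, put $\tau_j=1$ and let $\omega_j$ be column $j$ of $\sqrt d\,X_A(X_A^TX_A)^{-1}$. For $j\notin A$, put $\tau_j=-1$ and $\omega_j=(I-P_A)X_j/\sqrt d$. Let $\Omega=(\omega_1,\dots,\omega_p)$ and $h=\Omega^Ty$.
2. The symmetric matrix $M$ has entries $M_{jk}=\tau_j\langle\omega_j,\omega_k\rangle$ if $\tau_j=\tau_k$, and $M_{jk}=-\langle\omega_j,X_k\rangle/\sqrt d$ if $j\in A$, $k\notin A$.
3. A **flip** $B\subseteq J$ replaces $A$ by the symmetric difference $A\triangle B$. Its **gap** is $\Delta(B)=F(A\triangle B)-F(A)$. Let $x_B=M_{BB}^{-1}h_B$, extended by zeros to $\mathbb R^p$.
4. Put $\psi_j=|h_j^2-\lambda|$, $\psi(B)=\sum_{j\in B}\psi_j$ and $\rho(B)=\|M_{BB}-\operatorname{diag}(\tau_B)\|$.

Up to scaling and sign, $M$ is the swept Gram matrix (Goodnight, 1979). The number $h_j$ is essentially the $t$-statistic of variable $j$. On $\mathcal G$, the singular values of $\Omega$ lie in $[c,C]$, $\|M\|\leqslant C$ and $\|h\|^2\leqslant Cp$. Unless stated otherwise, the reference set is $\hat A$.

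**Lemma 2** (Effect of a flip). *For any reference set $A$,*
$$r_{A\triangle B}-r_A=\Omega x_B,\qquad \Delta(B)=h^Tx_B-\lambda\sum_{j\in B}\tau_j, \tag{2}$$
$$h_j-(Mx_B)_j=\begin{cases}\sqrt d\,(b_{A\triangle B})_j,&j\in A,\\ \langle X_j,r_{A\triangle B}\rangle/\sqrt d,&j\notin A.\end{cases} \tag{3}$$
*On $\mathcal G$, with $A=\hat A$,*
$$\|x_B\|^2\leqslant C(\Delta(B)+|B|),\qquad |B|\leqslant C(\Delta(B)+\|x_B\|^2). \tag{4}$$

**Lemma 3** (Small flips interact weakly). *With overwhelming probability, the following hold for all $B\subseteq J$, where $\mu=(|B|+\log n)/N$:*
$$\rho(B)\leqslant C\delta\Big\{\mu^{1/2}+\big(\psi(B)/(\delta N)\big)^{1/4}\Big\}, \tag{5}$$
$$\psi(B)\leqslant C\Delta(B)+C\delta|B|\,(\mu^{1/2}+\mu^{1/3}), \tag{6}$$
$$|B|\leqslant C\big(N+\Delta(B)/\delta\big). \tag{7}$$

### 2.3 Local rigidity

Deleting one observation brings flips with gap of order $\delta$ into competition. By (7), these involve $O(N)$ variables. The next result shows that flips of much smaller size have a negligible effect on a typical residual.

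Let $\mathcal B(\ell,\eta)=\{B\subseteq J:\Delta(B)\leqslant\ell\delta,\ |B|\leqslant\eta N\}$. With $g$ an independent standard Gaussian vector, define
$$W(\ell,\eta)=N^{-1/2}\,\mathbb E_g\max_{B\in\mathcal B(\ell,\eta)}\langle g,\Omega x_B\rangle .$$

**Proposition 1** (Local rigidity). *For all $\ell\geqslant 1$ and $w,\varepsilon>0$ there is $\eta=\eta(\kappa,\lambda,\ell,w,\varepsilon)>0$ such that $\limsup_n\mathbf P\{W(\ell,\eta)>w\}\leqslant\varepsilon$.*

The idea is as follows. A rich family of small, cheap flips requires many variables near the selection threshold. Flipping a few of those variables acts on the family like fresh noise. Some member of the family would exploit that noise and beat $\hat A$, which is impossible.

We also need bounds for all flips, and a way of suppressing the large ones.

**Lemma 4** (Bounds for all flips). *Let $H(e)=\mathbb E_g\max\{\langle g,\Omega x_B\rangle:\Delta(B)\leqslant e\}$.*

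1. *$\mathbb EH(e)\leqslant C\sqrt{pe}$ for all $e>0$.*
2. *If $z\sim N(0,I_p)$ is independent of the data, then $\mathbf 1_{\mathcal G}\max_B\{|\langle z,b_{\hat A\triangle B}\rangle|-C\Delta(B)\}$ has bounded moments of every fixed order.*

**Lemma 5** (Stretching the response). *Fix $t\geqslant1$, put $\alpha=1+t/p$, and let*
$$y^\circ=\alpha P_{\hat A}y+\alpha^{-1}(P_X-P_{\hat A})y+(I-P_X)y .$$
*The data $(y^\circ,X)$ have the same best subset $\hat A$, and their gaps satisfy*
$$\Delta^\circ(B)\geqslant\Delta(B)+(t/p)\|\Omega x_B\|^2 . \tag{8}$$
*The image of an event $\mathcal E\subseteq\mathcal G$ under $(y,X)\mapsto(y^\circ,X)$ has probability at least $e^{-4t}\mathbf P(\mathcal E)$.*

## 3 Main results for cross-validation

### 3.1 Folds of bounded size

**Proposition 2** (The frozen error is optimistic). *Under A1–A3 with $n_s$ fixed, $CV_K^{\rm fix}\leqslant\mathcal R(b_\lambda)-c\sigma^2p/n$ with probability tending to one.*

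**Theorem 1** (Collapse of leave-one-out). *Assume A1–A3 and let $n_s$ be fixed, for example $n_s=1$. For every $\varepsilon>0$ there is $\pi=\pi(\kappa,\lambda,n_s,\varepsilon)>0$ such that, with probability at least $\pi$,*
$$|CV_K-CV_K^{\rm fix}|+|\bar{\mathcal R}_K-\mathcal R(b_\lambda)|\leqslant\varepsilon\sigma^2p/n . \tag{9}$$
*Consequently,*
$$\mathbf P\Big\{CV_K\leqslant\min\big(\mathcal R(b_\lambda),\bar{\mathcal R}_K\big)-c\sigma^2p/n\Big\}\geqslant c . \tag{10}$$

Three consequences follow.

1. *Inconsistency.* If $p/n$ has a limit in $(0,1)$, leave-one-out underestimates the population error by a constant with probability bounded away from zero.
2. *The failure is one of variance.* Since $\mathbb E\,CV_K=\mathbb E\bar{\mathcal R}_K$, the shortfall in (10) is a fluctuation. It is much larger than the order $n^{-1/2}$ that independent rounds would give.
3. *No gain in rate over the training error.* The training error is itself within $O_P(\sigma^2p/n)$ of $\mathcal R(b_\lambda)$.

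### 3.2 The optimal number of folds

Let $a_n=s_0+(p-s_0)\,\mathbb E[\xi^2\mathbf 1\{\xi^2>\lambda\}]$ with $\xi\sim N(0,1)$, so that $cp\leqslant a_n\leqslant p$.

**Theorem 2** (Upper bounds for every $K$). *Under A1–A3,*
$$\|CV_K-\bar{\mathcal R}_K\|_{L^2}\leqslant C\sigma^2\Big(\frac1{\sqrt n}+\frac pn\sqrt{\frac Kn}\Big), \tag{11}$$
$$\|\mathcal R(b_\lambda)-\sigma^2(1+a_n/n)\|_{L^2}+\|\bar{\mathcal R}_K-\sigma^2(1+a_n/n_t)\|_{L^2}\leqslant C\sigma^2(p/n)^{5/4}. \tag{12}$$

Together, Theorems 1 and 2 show that the root mean squared error of leave-one-out has exact order $\sigma^2p/n$, for either target.

**Corollary 1** (Which $K$ work). *Assume A1–A3. The following hold for convergence in probability and for convergence in $L^2$.*

1. *$(CV_K-\bar{\mathcal R}_K)/(\sigma^2p/n)\to0$ if and only if $n/K\to\infty$.*
2. *If $p=o(n)$, then $(CV_K-\mathcal R(b_\lambda))/(\sigma^2p/n)\to0$ if and only if $K\to\infty$ and $n/K\to\infty$.*

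The scale $\sigma^2p/n$ is that of the excess error $\mathcal R(b_\lambda)-\sigma^2$. For $p=o(n)$, along sample sizes that have divisors in the stated range, any $K^*$ minimizing the mean squared error therefore satisfies $K^*\to\infty$ and $n/K^*\to\infty$. It beats both a fixed $K$ and leave-one-out by an unbounded factor.

### 3.3 Generalization error minimization

Let $\Lambda$ be a finite set of penalties, possibly depending on $n$. The GEM estimator is $b^*=b_{\hat\lambda}$, where $\hat\lambda$ minimizes $CV_K$ over $\Lambda$. Let $\lambda_n=C_1\log n$, where $C_1$ is a sufficiently large absolute constant.

**Corollary 2** (Tuning the penalty). *Assume A1–A3 and $s_0=o(p)$.*

1. *If $n_s$ is fixed and $\Lambda$ contains a fixed $\lambda\geqslant2$, then $\mathbf P\{\|b^*-\beta\|^2\geqslant c\sigma^2p/n\}\geqslant c$, whatever else $\Lambda$ contains.*
2. *If $n/K\to\infty$ and $\Lambda$ consists of $\lambda_n$ and finitely many fixed values greater than one, then $b^*$ equals least squares on $S$ with probability tending to one.*

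For example, take $p=n/2$, six fixed nonzero coefficients and $\Lambda=\{2,\lambda_n\}$. Ten-fold cross-validation gives $\|b^*-\beta\|^2=O_P(1/n)$, while leave-one-out gives an inconsistent estimator.

## 4 Conclusion

For best subset selection, both ends of the bias-variance trade-off in $K$ are real. A fixed $K$ has bias of order $p/n$ when $p=o(n)$, and folds of bounded size have fluctuations of that order. The fluctuations arise because leave-one-out registers the cost of the search only through large changes of the selected subset. With probability bounded away from zero, almost no round makes such a change.

The results are limited to independent Gaussian regressors, $p<n$, detectable coefficients and the $\mathcal L_0$ penalty. The constant $\pi$ given by the proof is very small, and we do not locate $K^*$ within the range $1\ll K\ll n$. We do not treat bridge penalties with $0<\gamma<1$ or the case $p>n$.

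## Appendix A: Proofs

We use Gaussian concentration, the Sudakov–Fernique inequality, and the Hanson–Wright inequality with a net argument (see Vershynin, 2018). We also use two standard facts about a Gaussian matrix with $n$ rows and at most $(1-c)n$ columns. Its singular values divided by $\sqrt n$ lie in $[c,C]$ except with probability $e^{-cn}$, and they have bounded moments of every fixed positive or negative order.

These facts give the first two conditions in $\mathcal G$. For (1), apply $s\mapsto\max(s,c\sqrt n)^{-2}$ to the singular values of $X_A$ and sum. The result is a $(C/n)$-Lipschitz function of $X_A$ with mean $|A|/(n-|A|)+O(1/n)$. Gaussian concentration and a union bound over the $2^p$ sets give (1).

Comparing $b_\lambda$ with $\beta$ gives $\|X(b_\lambda-\beta)\|\leqslant2\|P_Xu\|+\sigma\sqrt{\lambda p}$. Hence $\|b_\lambda-\beta\|/(\sigma\sqrt\delta)$ has bounded moments, in both the original and the reduced model. Events of probability $O(n^{-90})$ therefore do not affect the $L^2$ bounds below. We take $\sigma=1$ throughout.

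### Proof of Lemma 1

For nonempty $T\subseteq S$, let $A$ be the best set among those with $A\cap S=S\setminus T$. Put $v=\|\beta_T\|$, $z=X_T\beta_T/v$ and $\tilde u=u+vz$. Both $A$ and its residual $r_A=(I-P_A)\tilde u$ are functions of $(\tilde u,X_{T^c})$. Regressing $z$ on $\tilde u$ gives
$$\langle z,r_A\rangle=\frac{v\|r_A\|^2}{1+v^2}+\frac{\xi_T\|r_A\|}{\sqrt{1+v^2}},\qquad\xi_T\sim N(0,1).$$
With overwhelming probability, $|\xi_T|\leqslant C\sqrt{|T|\log n}$ for all $T$, and the singular value bounds for $(u,X)$ give $\|r_A\|^2\asymp n(1+v^2)$. Thus
$$\langle z,r_A\rangle\geqslant cnv-C\sqrt{n|T|\log n}.$$
If $A=\hat A$, then $\langle X_j,r_A\rangle^2\leqslant\lambda\|X_j\|^2$ for $j\in T$, so $\langle z,r_A\rangle\leqslant C\sqrt{\lambda n|T|}$. This contradicts A3. ∎

### Proof of Lemma 2

The matrix $M_{BB}$ has one positive definite and one negative definite diagonal block, so it is invertible. Put $r'=r_A+\Omega x_B$. The vector $y-r'$ lies in the span of $X_{A\cup B}$. Direct substitution shows the following.

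- For $j\in A$, the coefficient of $X_j$ in $y-r'$ is $(h_j-(Mx_B)_j)/\sqrt d$.
- For $j\notin A$, $\langle X_j,r'\rangle=\sqrt d\,(h_j-(Mx_B)_j)$.
- For $j\in A\setminus B$, $\langle X_j,r'\rangle=0$.

Since $h-Mx_B$ vanishes on $B$, we have $r'=r_{A\triangle B}$. Also $\|r'\|^2-\|r_A\|^2=\langle y,r'-r_A\rangle=h^Tx_B$. This proves (2) and (3).

Now let $A=\hat A$. Optimality against single flips says that
$$\tau_j\big(h_j^2-\lambda|M_{jj}|\big)\geqslant0,\qquad j\in J. \tag{A.1}$$
So $|h_j|\leqslant C$ for $j\notin\hat A$, and $|h_j|\geqslant c$ for $j\in\hat A\setminus S$. Expanding $\|r+\Omega x_B\|^2$ gives
$$\Delta(B)=\|\Omega x_B\|^2+O\big(|B\setminus\hat A|^{1/2}\|x_B\|\big)+\lambda\big(|B\setminus\hat A|-|B\cap\hat A|\big).$$
This yields the first part of (4). It also yields the second, because $|B\cap\hat A|\leqslant C\|h_B\|^2\leqslant C\|x_B\|^2$. ∎

### Proof of Lemma 3

**Step 1: removing a set of variables.** Fix $T\subseteq J$ with $|T|=m\geqslant1$ and a deterministic reference set $A$. Put $T_1=T\cap A$ and $T_0=T\setminus A$. Let $D=(X_{T_1}^TX_{T_1})^{1/2}$ and $U=X_{T_1}D^{-1}$. Let the columns of $V$, a function of $X_{T_1}$, complete those of $U$ to an orthonormal basis. Define
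$$\mathcal F=\sigma(V^Ty,\ V^TX_{T^c}).$$
The arrays $X_{T_1}$, $X_{T_0}$, $U^Ty$ and $U^TX_{T^c}$ are standard Gaussian, mutually independent and independent of $\mathcal F$.

By the Frisch–Waugh theorem, the quantities $\Delta(B)$, $x_B$ and $(b_{A\triangle B})_{T^c}$ are $\mathcal F$-measurable whenever $B\cap T=\emptyset$. So is the event $\mathcal O_A$ that $A$ is the best set among those agreeing with $A$ on $T$. We have $\{\hat A=A\}\subseteq\mathcal O_A$ and $\sum_A\mathbf P(\mathcal O_A)=2^m$. Hence, for any events $\mathcal E_A$,
$$\mathbf P(\mathcal E_{\hat A})\leqslant2^m\max_A\ \operatorname{ess\,sup}\mathbf P(\mathcal E_A\mid\mathcal F). \tag{A.2}$$

**Step 2: the conditional law.** Put $\tilde X=V^TX_{A\setminus T}$, $\Sigma=(\tilde X^T\tilde X)^{-1}$ and $\Gamma=U^TX_{A\setminus T}$. On $\mathcal G$, the singular values of $D$ and of $V^T(y,X_{T^c})$ are of order $\sqrt n$. Since $\Sigma$ is a principal submatrix of $(X_A^TX_A)^{-1}$, (1) also gives
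$$1+\operatorname{tr}\Sigma=n/d+O(m/n+n^{-1/2}).$$
In this step we use only these consequences of $\mathcal G$, which depend on $\mathcal F$ and $D$ alone.

The rows $T_1$ of $(X_A^TX_A)^{-1}X_A^T$ form the matrix $R=D^{-1}(U^T-\Gamma\Sigma\tilde X^TV^T)$. With $\xi=X_{T_0}^Tr_A/\|r_A\|$,
$$M_{T_1T_1}=d\,D^{-1}(I+\Gamma\Sigma\Gamma^T)D^{-1},\qquad M_{T_1T_0}=-RX_{T_0},\qquad M_{T_0T_0}=-(\xi\xi^T+G)/d,$$
where $G$ is a standard Wishart matrix with $d-1$ degrees of freedom. Moreover,
$$h_{T_1}=\sqrt d\,D^{-1}\big(U^Ty-\Gamma(b_A)_{A\setminus T}\big),\qquad h_{T_0}=\xi\,\|r_A\|/\sqrt d .$$

The vector $\zeta=(U^Ty,\xi)$ is standard Gaussian. It is independent of $\mathcal F$, $X_{T_1}$, $U^TX_{T^c}$ and the component of $X_{T_0}$ orthogonal to $r_A$. Since $Rr_A=0$, these other variables determine $M_{TT}$ apart from the term $\xi\xi^T/d$. Given them, $h_T$ has density at most $C^m$.

The set $\{\psi(T)\leqslant\epsilon m\}$ lies in $2^m$ balls of $\mathcal L_1$-radius $\epsilon m$. Therefore
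$$\mathbf P\{\psi(T)\leqslant\epsilon m\mid\text{all variables except }\zeta\}\leqslant(C\epsilon)^m . \tag{A.3}$$
On that set, $\|\xi\|^2\leqslant Cm(1+\epsilon)$.

Let $0\leqslant v\leqslant1$. Except with conditional probability $Ce^{-nv^2}$, each of
$$D^2/n-I,\qquad\Gamma\Sigma\Gamma^T-(\operatorname{tr}\Sigma)I,\qquad G/d-I,\qquad RX_{T_0}$$
has norm at most $C(\sqrt{m/n}+v)$. The first three bounds follow from Hanson–Wright and a net. The last follows from $\|R\|^2=\|M_{T_1T_1}\|/d\leqslant C/n$ and the independence of $R$ and $X_{T_0}$.

Combining this with (A.2) and (A.3), for the reference set $\hat A$,
$$\mathbf P\big\{\mathcal G,\ \psi(T)\leqslant\epsilon m,\ \rho(T)>C(\sqrt{m/n}+v+\epsilon m/n)\big\}\leqslant(C\epsilon)^me^{-nv^2}. \tag{A.4}$$
This also holds for $v>1$, since $\rho(T)\leqslant C$ on $\mathcal G$.

**Step 3: union bounds.** Use (A.4) with $\epsilon=2^km/p$ and $nv^2=Cm(1+k)+200\log n$, for $k=0,1,\dots$. Sum over $k$, $m$ and the at most $(ep/m)^m$ sets $T$. For each $T$, take the least $k$ with $\psi(T)\leqslant\epsilon m$. With overwhelming probability, for all $T$,
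$$\rho(T)\leqslant C\Big\{\sqrt{\tfrac{m+\log n}{n}}+\sqrt{\tfrac mn\log^+\tfrac{p\psi(T)}{m^2}}+\tfrac{\psi(T)}n\Big\}.$$
Since $\log^+z\leqslant\sqrt z$ and $\psi(T)\leqslant Cp$, the last two terms are at most $C(p\psi(T)/n^2)^{1/4}$. This is (5).

Next let $m=|B|$. If $\rho(B)$ is below a small constant, (2) and (A.1) give
$$\Delta(B)\geqslant\psi(B)-C\rho(B)\,(m+\psi(B)).$$
Otherwise use $\psi(B)\leqslant\lambda m+C\|x_B\|^2$ and (4). In both cases $\psi(B)\leqslant C(\Delta(B)+m\rho(B))$. Inserting (5) and applying Young's inequality with exponents $4$ and $4/3$ gives (6).

Finally, (A.2), (A.3) and a union bound show that, with overwhelming probability, $\psi(B)\geqslant cm^2/p=c\delta m^2/N$ whenever $m\geqslant\log n$. For $m\geqslant CN$, comparison with (6) gives $\delta m\leqslant C\Delta(B)$. This proves (7). ∎

### Proof of Proposition 1

Work on $\mathcal G$ and the event of Lemma 3. By Sudakov–Fernique, after changing $w$ by a constant factor, it suffices to bound the probability that
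$$\mathbb E_g\max_{B\in\mathcal B(\ell,\eta)}\langle g,x_B\rangle>w\sqrt N . \tag{A.5}$$
We may assume $w<1$. Put $w'=c_0w$ for a small constant $c_0\leqslant1/10$. Fix an integer $L>((\ell+5)/w')^2$, and then take $\eta$ small. Constants $c_L,C_L$ may depend on $\ell$, $w$ and $L$, but not on $\eta$.

**Step 1: many variables are near the threshold.** Let $\mathcal T=\{j\in J:\psi_j\leqslant\delta/(4L)\}$. For $B\in\mathcal B(\ell+1,2\eta)$, (6) gives $\psi(B)\leqslant C\ell\delta+C\delta|B|\eta^{1/3}$. Hence, for small $\eta$ and every $T\subseteq\mathcal T$ with $|T|\leqslant L$,
$$|B|\leqslant2|\mathcal T|+C_L,\qquad\rho(B\cup T)\leqslant C\delta\eta^{1/4}, \tag{A.6}$$
the second bound by (5).

Let $m^*$ be the largest size of a member of $\mathcal B(\ell,\eta)$. If $m^*$ is at most a constant, then by (4) the left side of (A.5) is $O(\sqrt{\log n})=o(\sqrt N)$. So under (A.5), $m^*$ exceeds any prescribed constant.

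Let $m$ be the power of two with $m/2<m^*\leqslant m$. By (A.6), there is $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\geqslant m/32\geqslant2L$ on which both $\tau_j$ and the sign of $h_j$ are constant.

For a set $T$ of size $L$, define
$$\mathcal C_T=\{B\subseteq J\setminus T:\ |B|\leqslant m,\ \Delta(B)\leqslant(\ell+1)\delta,\ \|x_B\|^2\leqslant Cm\}.$$
By (4), the last condition is automatic for the reference set $\hat A$. Call $T$ **wide** if $\mathbb E_g\max_{B\in\mathcal C_T}\langle g,x_B\rangle\geqslant w\sqrt N/4$.

**Step 2: at least half of the $L$-subsets of $\mathcal T'$ are wide.** Let $B=B(g)$ attain the maximum in (A.5), and write $x=x_B$. All competing vectors have norm at most $C\sqrt{\eta N}$. So, with $g$-probability at least $0.99$,
$$\langle g,x\rangle\geqslant3w\sqrt N/4,\qquad\|g\|_\infty^2\leqslant C\log n.$$

Let $T$ be an independent uniform $L$-subset of $\mathcal T'$, and put $E=B\cap T$. Write $x|_E$ for the coordinates of $x$ in $E$, and let
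$$G=\big((M_{BB}^{-1})_{EE}\big)^{-1}=\operatorname{diag}(\tau_E)+O(\rho(B)).$$
Block inversion gives
$$\Delta(B\setminus T)=\Delta(B)-(x|_E)^TG\,x|_E+\lambda\sum_{j\in E}\tau_j,\qquad\langle g,x-x_{B\setminus T}\rangle=\big\langle(M_{BB}^{-1}g_B)_E,\ G\,x|_E\big\rangle .$$

Each index belongs to $T$ with probability at most $32L/m$. Also,
$$\sum_{j\in B}(x_j-\tau_jh_j)^2\leqslant C\rho(B)^2m,\qquad\|M_{BB}^{-1}g_B\|^2\leqslant Cm\log n.$$
By Markov's inequality, with $T$-probability at least $0.99$, the parts of these two sums indexed by $E$ are at most $C_L\rho(B)^2$ and $C_L\log n$. Then
$$\Delta(B\setminus T)\leqslant\ell\delta+\psi(E)+C_L\rho(B)\leqslant(\ell+1)\delta,\qquad\langle g,x_{B\setminus T}\rangle\geqslant w\sqrt N/2 .$$
By Fubini's theorem, for at least half of the sets $T$ this holds with $g$-probability at least $1/2$. The maximum over $\mathcal C_T$ is nonnegative because $\emptyset\in\mathcal C_T$. So these sets are wide.

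**Step 3: the effect of flipping $T$ is Gaussian.** Fix deterministic $m$, $A$ and $T$, with $|T|=L$ and $\tau_j=\tau$ constant on $T$. Use the notation in the proof of Lemma 3. The family $\mathcal C_T$ and the property of being wide are $\mathcal F$-measurable. For $B\in\mathcal C_T$, put $f_B=(Mx_B)_T$. Equation (3) gives two cases.

- If $T\subseteq A$, then $f_B=\sqrt nD^{-1}(\langle g_j,v_B\rangle)_{j\in T}$. Here the $g_j$ are the rows of $U^TX_{T^c}$, and $v_B=\sqrt{d/n}\,(b_{A\triangle B}-b_A)_{T^c}$.
- If $T\cap A=\emptyset$, then $f_B=(\langle g_j,v_B\rangle)_{j\in T}+O(\|\xi\|\sqrt{m/n})$. Here $g_j=X_j$, and $v_B$ is the component of $-\Omega x_B/\sqrt d$ orthogonal to $r_A$.

In both cases the $v_B$ are $\mathcal F$-measurable. Given $\mathcal F$, the $g_j$ are independent standard Gaussian vectors, and the variables $\langle g_j,v_B\rangle$ are independent of $\zeta$.

On the $\mathcal F$-measurable consequences of $\mathcal G$, we have $\|v_B\|\leqslant C\sqrt{m/n}\leqslant C\delta\sqrt\eta$. We also have $\|v_B-v_{B'}\|\geqslant c\|x_B-x_{B'}\|/\sqrt n$, in the second case before projecting off $r_A$. That projection changes an expected maximum by at most $C\delta\sqrt\eta$.

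If $T$ is wide, Sudakov–Fernique therefore gives $\mathbb E_g\max_{\mathcal C_T}\langle g,v_B\rangle\geqslant w'\delta$. Adding one member to a family containing $\emptyset$ raises the expected maximum by at most $C\delta\sqrt\eta$. So there is an $\mathcal F$-measurable subfamily $\mathcal C'$ whose expected maximum lies in $[w'\delta,2w'\delta]$.

For each sign $\varsigma=\pm1$, put $\bar g=\tau\varsigma L^{-1/2}\sum_{j\in T}g_j$. Let $B_\varsigma$ maximize $\langle\bar g,v_B\rangle$ over $\mathcal C'$, and put $\varphi=(\langle g_j,v_{B_\varsigma}\rangle)_{j\in T}$. Consider the event that, for both signs,
$$\langle\bar g,v_{B_\varsigma}\rangle\geqslant w'\delta/2,\qquad\|\varphi\|\leqslant4w'\delta . \tag{A.7}$$
Gaussian concentration places the maximum in $[w'\delta/2,3w'\delta]$ except with probability $2e^{-c_LN/m}$. The contrasts among the $g_j$ are independent of $\bar g$. So, given $\bar g$, the part of $\varphi$ orthogonal to $(1,\dots,1)$ is centered Gaussian with variances at most $C\delta^2m/N$. Thus (A.7) fails with conditional probability at most $C_Le^{-c_LN/m}$.

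Call $T$ **exceptional** if, for the reference set $\hat A$, the sign $\tau_j$ is constant on $T$, $T$ is wide, $\psi(T)\leqslant\delta$ and (A.7) fails. The failure of (A.7) does not involve $\zeta$. By (A.2) and (A.3), the expected number of exceptional sets on $\mathcal G$ is at most
$$C_Lp^L\delta^Le^{-c_LN/m}=C_LN^Le^{-c_LN/m}. \tag{A.8}$$

**Step 4: every wide $L$-subset of $\mathcal T'$ is exceptional.** With overwhelming probability, $\sqrt nD^{-1}=I+o(1)$ uniformly over sets of size $L$. Assume this. Suppose that $T\subseteq\mathcal T'$ is wide and satisfies (A.7). Let $\varsigma$ be the common sign of the entries of $h_T$, and let $B=B_\varsigma$. Then
$$\|h_T-\varsigma\sqrt\lambda\,(1,\dots,1)\|\leqslant\delta/4,\qquad\|f_B-\varphi\|\leqslant C_L\delta\sqrt\eta,\qquad\|f_B\|\leqslant\delta .$$
By (2) and block inversion,
$$\Delta(B\cup T)=\Delta(B)+(h_T-f_B)^T\tilde M^{-1}(h_T-f_B)-\tau\lambda L,$$
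where $\tilde M=M_{TT}-M_{TB}M_{BB}^{-1}M_{BT}=\tau I+O(\delta\eta^{1/4})$ by (A.6). For small $\eta$,
$$\begin{aligned}\Delta(B\cup T)&\leqslant(\ell+1)\delta+\psi(T)-2\tau\langle h_T,f_B\rangle+\|f_B\|^2+C_L\delta\eta^{1/4}\\&\leqslant\delta\,(\ell+5-w'\sqrt L)<0 .\end{aligned}$$
This contradicts the optimality of $\hat A$.

By Steps 2 and 4, (A.5) forces at least $c_Lm^L$ exceptional sets for some power of two $m\leqslant2\eta N$. By (A.8) and Markov's inequality, the probability of (A.5) is at most
$$o(1)+C_L\sum_{m}(N/m)^Le^{-c_LN/m},$$
the sum running over those $m$. The sum tends to zero as $\eta\to0$, uniformly in $N$. ∎

### Proof of Lemma 4

Let $\Phi(y)=\max_{A\supseteq S}\{\|P_Ay\|^2-\lambda|A\setminus S|\}$ and $y'=\sqrt{1-\theta^2}\,y+\theta g$. Given $X$, the pair $(y,y')$ is exchangeable, so $\Phi(y')-\Phi(y)$ has a symmetric law. For every $B$,
$$\Phi(y')-\Phi(y)\geqslant-\Delta(B)-\theta^2\|P_Xy\|^2+2\theta\sqrt{1-\theta^2}\,\langle g,P_{\hat A\triangle B}\,y\rangle . \tag{A.9}$$

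For part 1 with $e\leqslant p/2$, take $\theta^2=e/p$, maximize over $\Delta(B)\leqslant e$ and take expectations. This gives $\sqrt2\,\theta\,\mathbb EH(e)\leqslant2e$. For $e>p/2$, use $H(e)\leqslant2\sqrt p\,\|P_Xy\|$.

For part 2, take $\theta^2=1/p$. The case $B=\emptyset$ of (A.9) bounds all moments of the negative part of $\Phi(y')-\Phi(y)$. Symmetry then bounds those of the positive part. Applying (A.9) to $g$ and to $-g$ shows that
$$\max_B\big\{p^{-1/2}|\langle g,P_{\hat A\triangle B}\,y\rangle|-\Delta(B)\big\}$$
has bounded moments. It is a nonnegative convex function of $g$.

Now $\langle z,b_A\rangle=\langle X(X^TX)^{-1}z,P_Ay\rangle$. On $\mathcal G$, the Gaussian vector $X(X^TX)^{-1}z$ has covariance at most $(C^2/p)I$. Adding an independent Gaussian vector to reach this covariance and applying Jensen's inequality completes the proof. ∎

### Proof of Lemma 5

Let $f=P_{\hat A}y$ and $A=\hat A\triangle B$. Expanding $\|P_{\hat A}y^\circ\|^2-\|P_Ay^\circ\|^2$ gives
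$$\Delta^\circ(B)-\Delta(B)=(\alpha^2-1)\|(I-P_A)f\|^2+(1-\alpha^{-2})\|P_Ar\|^2 .$$
The decomposition $r_A-r=(I-P_A)f-P_Ar$ is orthogonal, and both coefficients are at least $t/p$. This proves (8), and shows that $\hat A$ is unchanged.

For fixed $X$, the map therefore sends each cell $\{y:\hat A=A\}$ into itself. On that cell it is linear, with determinant $\alpha^{2|A|-p}\geqslant e^{-t}$. In particular, the map is injective. On $\mathcal G$ we have $\|y^\circ\|^2\leqslant\|y\|^2+6t$, so the Gaussian density at $y^\circ$ is at least $e^{-3t}$ times that at $y$. A change of variables finishes the proof. ∎

### Proof of Proposition 2

Let $k=|\hat A\setminus S|$, so that $d=n-s_0-k$. We first show that, with overwhelming probability,
$$k\geqslant cp. \tag{A.10}$$
Fix $A$ with $|A\setminus S|\leqslant c_1p$ and condition on $(y,X_A)$, with $\|r_A\|^2\geqslant cn$. The events $\langle X_j,r_A\rangle^2>\lambda\|X_j\|^2$, $j\notin A$, are independent. Each has probability at least $c$, and each excludes $\hat A=A$. There are at least $\kappa p/2$ of them, so a union bound over $A$ proves (A.10) for small $c_1$.

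The set $\hat A$ is a function of the Gram matrix of $(y,X)$. Given that matrix, the law of the data is invariant under rotations of $\mathbb R^n$, so $P_{\hat A}$ is a uniformly distributed projection. With overwhelming probability, every fold therefore satisfies
$$\|(P_{\hat A})_{I_qI_q}\|\leqslant|\hat A|/n+C\sqrt{p\log n}/n.$$
The frozen test residual is $(I-(P_{\hat A})_{I_qI_q})^{-1}r_{I_q}$. Hence
$$CV_K^{\rm fix}\leqslant n\|r\|^2/d^2+o_P(\delta). \tag{A.11}$$
Since $\|r\|^2\leqslant\|r_S\|^2-\lambda k\leqslant d+o_P(p)$, we obtain $CV_K^{\rm fix}\leqslant n/d+o_P(\delta)$.

Write $b=b_{\hat A}$. For $j\in\hat A\setminus S$, either $h_j^2\geqslant\lambda$, or $\psi_j\leqslant\lambda$ and (5) gives $\rho(\{j\})=o(1)$. By (A.1), $h_j^2\geqslant\lambda-o(1)$ in both cases. Thus $\|b_J\|^2\geqslant(\lambda-o(1))k/d$, where $b_J$ denotes the coordinates of $b$ in $J$.

Condition on $X_S$ and on the projection of the data off $X_S$, which determines $b_J$. The remaining coordinates of $b$ are then $N\big(0,(1+\|b_J\|^2)(X_S^TX_S)^{-1}\big)$. By (1),
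$$\mathcal R(b)=(1+\|b_J\|^2)\frac n{n-s_0}+o_P(\delta)\geqslant\frac nd+\frac{(\lambda-1)k}d-o_P(\delta).$$
Now use (A.10) and $\lambda>1$. ∎

### Proof of Theorem 1

We show that (9) holds for the stretched data with probability at least $1/2$, and then apply Lemma 5. A superscript $\circ$ marks quantities computed from $(y^\circ,X)$. Constants do not depend on $t$, but $n$ is large depending on $t$.

Work on the event $\mathcal G'$ that $\mathcal G$ holds for the full sample and every training set, and that every row of $X$ has squared norm at most $2p$. Its probability tends to one.

Fix a fold $I$, and put $\Pi_A=(P_A)_{II}$. On $\mathcal G'$ we have $\|\Pi_A\|\leqslant\|(P_X)_{II}\|\leqslant\min(C\delta,1-c)$. The deletion formulas for least squares give the test residual and the training criterion of a set $A$:
$$e_A=(\mathrm{Id}-\Pi_A)^{-1}(r_A)_I,\qquad F^{-I}(A)=F(A)-\gamma_A,\qquad\gamma_A=e_A^T(\mathrm{Id}-\Pi_A)e_A .$$

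**Step 1: the subset chosen in one round.** The vector $r_A^\circ-r_A$ lies in the column space of $X$ and has norm at most $Ct/\sqrt p$. Hence, for every $A$,
$$\|e_A^\circ-e_A\|\leqslant Ct/\sqrt n=o(\delta).$$

From now on, let $A=\hat A\triangle B$ be the best subset for the stretched training set. Then $\Delta^\circ(B)\leqslant\gamma^\circ_A-\gamma^\circ_{\hat A}$, and (8) gives
$$\Delta(B)+\frac tp\|\Omega x_B\|^2\leqslant\gamma_A-\gamma_{\hat A}+o(\delta)\big(1+\|e_A\|+\|e_{\hat A}\|\big). \tag{A.12}$$

Apply part 2 of Lemma 4 to the unstretched training set, whose best subset we call $A_0$. There is a variable $Q\geqslant1$ with bounded moments, not depending on $t$, such that for all $A'$,
$$\|e_{A'}\|\leqslant Q+C\big(F^{-I}(A')-F^{-I}(A_0)\big).$$
In particular $\gamma_{A_0}\leqslant Q^2$, so
$$F^{-I}(\hat A)\leqslant F(\hat A)\leqslant F(A_0)\leqslant F^{-I}(A_0)+Q^2 .$$
By (A.12), $F^{-I}(A)$ exceeds $F^{-I}(\hat A)$ by at most the last term of (A.12). It follows that $\|e_A\|+\|e_{\hat A}\|\leqslant CQ^2$. Therefore
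$$|\gamma_A-\gamma_{\hat A}|+\big|\|e_A\|^2-\|e_{\hat A}\|^2\big|\leqslant CQ^4\big(\|(\Omega x_B)_I\|+\|\Pi_A-\Pi_{\hat A}\|\big). \tag{A.13}$$

**Step 2: bounds that are uniform in $t$.** Let $\mathcal W$ be the Gram matrix of $(y,X)$. It determines $\mathcal G$, the gaps, $H$ and $W$. Given $\mathcal W$, the data are a uniformly random rotation of a fixed configuration. So taking the $i$th coordinate amounts to taking the inner product with a uniform unit vector. Moments of the resulting maxima are bounded, up to constants, by those with $g/\sqrt n$ in place of that vector. Define
$$V=\max_{B'}\frac{\|(\Omega x_{B'})_I\|}{\delta\,(1+\Delta(B')/\delta)^{3/4}},\qquad\Xi=\sum_{k\geqslant0}2^{-3k/4}\frac{H(2^{k+1}\delta)}{\sqrt N}.$$
Split the maximum according to the dyadic size of $1+\Delta(B')/\delta$, and use the equivalence of moments of Gaussian maxima. Every fixed conditional $L^a$ norm of $V$ given $\mathcal W$ is then at most $C_a\Xi$. By part 1 of Lemma 4, $\mathbb E\Xi\leqslant C$. Fix $C_2$ with $\mathbf P(\Xi>C_2)\leqslant0.1$.

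Put $v=1+\Delta(B)/\delta$. Since $\|\Pi_A-\Pi_{\hat A}\|\leqslant C\delta$, (A.12) and (A.13) imply
$$v+(t/N)\|\Omega x_B\|^2\leqslant CQ^4(1+V)\,v^{3/4}.$$
With $Z=(CQ^4(1+V))^4$, we conclude that
$$\Delta(B)\leqslant\delta Z,\qquad\|\Omega x_B\|^2\leqslant NZ/t,\qquad\big|\|e_A\|^2-\|e_{\hat A}\|^2\big|\leqslant\delta Z . \tag{A.14}$$
Moreover, $\mathbb E[Z^2;\,\Xi\leqslant C_2]\leqslant C$.

**Step 3: applying rigidity.** Let $t\geqslant C\ell/\eta$. If $Z\leqslant\ell$, then (4) and (A.14) give $B\in\mathcal B(\ell,\eta)$. Given $\mathcal W$, the expected maximum of $\|(\Omega x_{B'})_I\|$ over this family is at most $C\delta W(\ell,\eta)$.

Each $P_{\hat A\triangle B'}-P_{\hat A}$ in the family is a difference of two projections of rank at most $m=\eta N$. The family has at most $(ep/m)^m$ members. Thus the expected maximum of $\|\Pi_{\hat A\triangle B'}-\Pi_{\hat A}\|$ is at most
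$$C\frac mn\log\frac{ep}m=C\eta\delta^2\log\frac e{\eta\delta}\leqslant C\delta\sqrt\eta .$$

Let $\mathcal E_0=\mathcal G'\cap\{\Xi\leqslant C_2\}\cap\{W(\ell,\eta)\leqslant w\}$. Use (A.13) when $Z\leqslant\ell$ and (A.14) otherwise. Averaging over folds gives
$$\mathbb E\big[|CV_K^\circ-CV_K^{{\rm fix},\circ}|;\,\mathcal E_0\big]\leqslant C\delta\big\{\ell(w+\sqrt\eta)+\ell^{-1}+o(1)\big\}.$$

The stretched training fit differs from $b_A^\circ$ by at most $CQ^2/\sqrt n$. Also
$$\|b_A^\circ-b_{\hat A}^\circ\|\leqslant C(\|\Omega x_B\|+t/\sqrt p)/\sqrt n.$$
By (A.14), the stretched training fit is therefore within $C\delta\sqrt{Z/t}$ of $b^\circ_{\hat A}$, whose norm is bounded. Hence
$$\mathbb E\big[|\bar{\mathcal R}_K^\circ-\mathcal R(b_{\hat A}^\circ)|;\,\mathcal E_0\big]\leqslant C\delta/\sqrt t .$$

**Step 4: choice of constants.** Choose $\ell$ large, then $w$ small, then $\eta$ small, and finally $t$ large. By Proposition 1, this can be done so that $\mathbf P(\mathcal E_0)\geqslant3/4$ and the two expectations sum to at most $\varepsilon\delta/4$. By Markov's inequality, the stretched data satisfy (9) on an event $\mathcal E\subseteq\mathcal G$ of probability at least $1/2$.

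By Lemma 5, (9) holds in the reduced model with probability at least $e^{-4t}/2$. By Lemma 1, it holds in the original model with probability at least $\pi=e^{-4t}/3$. Taking $\varepsilon$ small and using Proposition 2 gives (10). ∎

### Proof of Theorem 2

**Step 1: deleting a fold.** Let $b$ be the full fit. Let $b'$ be the fit without a fold $I$, and $A'=\hat A\triangle B$ its subset. The excess of the full-sample criterion at $b'$ over its minimum is
$$e=\Delta(B)+\|X(b'-b_{A'})\|^2 .$$
Optimality of $b'$ on the training set gives $e\leqslant\|(y-Xb')_I\|^2-\|r_I\|^2$. By exchangeability of the rows and $\mathbb E\|r\|^2\geqslant n-p$, we get $\mathbb Ee\leqslant Cn_s\delta$. By (4) and (7), with overwhelming probability $n\|b'-b\|^2\leqslant C(N+e/\delta)$. Therefore
$$\mathbb E\big[\|b'-b\|^2(1+\|b\|^2+\|b'\|^2)\big]\leqslant C(\delta^2+n_s/n). \tag{A.15}$$

**Step 2: proof of (11).** Write $CV_K-\bar{\mathcal R}_K=\|y\|^2/n-1+K^{-1}\sum_q\xi_q$, where
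$$\xi_q=n_s^{-1}\big(\|(y-Xb^q)_{I_q}\|^2-\|y_{I_q}\|^2\big)-\|b^q\|^2 .$$
Each $\xi_q$ is centered given its training set, and $\mathbb E\xi_q^2\leqslant C\delta/n_s$. This proves (11) for $K\leqslant K_0(\kappa)$.

For larger $K$ we have $p\leqslant(1-\kappa/2)(n-2n_s)$, so (A.15) applies to a training set with a second fold removed. For $q\neq q'$, define $\tilde\xi_q$ and $\tilde\xi_{q'}$ using the fit without both folds. As in Kumar et al. (2013), conditional centering gives
$$\mathbb E\xi_q\xi_{q'}=\mathbb E(\xi_q-\tilde\xi_q)(\xi_{q'}-\tilde\xi_{q'})\leqslant\mathbb E(\xi_q-\tilde\xi_q)^2\leqslant\frac C{n_s}\Big(\delta^2+\frac{n_s}n\Big).$$
Summing over pairs proves (11).

**Step 3: proof of (12).** The vector $g=X^Ty/\|y\|$ is standard Gaussian. With overwhelming probability, $\|X^TX/n-I\|\leqslant C\sqrt\delta$, $\|y\|/\sqrt n=1+O(\delta)$ and $\|g\|^2\leqslant2p$.

Consider coefficients $\theta/\sqrt n$ supported on $A\supseteq S$, with $\|\theta\|^2\leqslant Cp$. Let $g_A$ be $g$ set to zero outside $A$. The criterion equals
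$$\|y\|^2+\|\theta-g_A\|^2-\|g_A\|^2+\lambda|A\setminus S|+O(p\sqrt\delta).$$
Compare $\theta=\sqrt n\,b_{\hat A}$ with $g_{A_*}$, where $A_*=S\cup\{j:g_j^2>\lambda\}$. This gives
$$\|\theta-g_{\hat A}\|^2+\sum_{j\in\hat A\triangle A_*}|g_j^2-\lambda|\leqslant Cp\sqrt\delta .$$

With overwhelming probability, at most $Cp\delta^{1/4}$ indices have $|g_j^2-\lambda|\leqslant\delta^{1/4}$, and $\|g_{A_*}\|^2=a_n+O(\sqrt{p\log n})$. Hence $|\hat A\triangle A_*|\leqslant Cp\delta^{1/4}$ and $\|\theta\|^2=a_n+O(p\delta^{1/4})$. This bounds the first term in (12). The same argument for each training set bounds the second. ∎

### Proof of Corollary 1

Sufficiency follows from Theorem 2, because $n^{-1/2}=o(\delta)$ and $a_n/n_t-a_n/n=a_n/(n(K-1))$.

If $n/K$ does not diverge, it is constant along a subsequence, and (10) excludes both limits. If $p=o(n)$ and $K$ is constant along a subsequence, Theorem 2 gives
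$$CV_K-\mathcal R(b_\lambda)=\frac{a_n}{n(K-1)}+o_P(\delta),$$
which is not $o_P(\delta)$. ∎

### Proof of Corollary 2

For every penalty, adding the optimality inequalities for the full fit and the $q$th training fit gives $\|(Y-Xb_\lambda)_{I_q}\|\leqslant\|(Y-Xb^q)_{I_q}\|$. So the training error never exceeds $CV_K$.

**Part 1.** Apply (A.10) with penalty $\lambda+1$. The subset selected at that penalty shows that $F(\hat A)\leqslant F(S)-cp$ at penalty $\lambda$. Since $\lambda\geqslant2$,
$$\|r\|^2\leqslant n-2k-cp+o_P(p).$$
Also $d^2\geqslant n(n-2k-2s_0)$, so (A.11) gives $CV_K^{\rm fix}\leqslant1-c\delta$ with probability tending to one.

By Theorem 1, with probability bounded away from zero,
$$\|Y-Xb^*\|^2/n\leqslant CV_K(\hat\lambda)\leqslant CV_K(\lambda)\leqslant\|u\|^2/n-c\delta .$$
On this event and $\mathcal G$,
$$cp\leqslant2\langle u,X(b^*-\beta)\rangle\leqslant C\sqrt{pn}\,\|b^*-\beta\|,$$
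which proves the claim.

**Part 2.** For $A\supsetneq S$, the variable $\|(P_A-P_S)u\|^2$ is $\chi^2_{|A\setminus S|}$. Lemma 1 and a union bound show that, with probability tending to one, $\lambda_n$ selects exactly $S$ in the full sample and in every training set.

The cross-validated error of least squares on $S$ has mean $1+O(s_0/n)$. It is bounded below by the training error $\chi^2_{n-s_0}/n$. By Markov's inequality applied to the difference, it equals $1+o_P(\delta)$.

For each fixed $\lambda>1$, (A.1) and (A.10), applied to the training sets, give $\bar{\mathcal R}_K\geqslant1+c\delta$ with probability tending to one. By (11), $CV_K(\lambda)\geqslant1+c\delta-o_P(\delta)$. Hence $\hat\lambda=\lambda_n$ with probability tending to one. ∎
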